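\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\EE{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\Db{{\overline D}}
\def\eps{\varepsilon}

\title{Optimal Loss Rate and Replication in Large Content Delivery Networks below Full Load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far a network of small servers can offload a data center when requests cannot be queued or moved during service. There are $m$ servers storing $d$ contents each, a catalog proportional to $m$, and Poisson requests at a fixed load $\rho<1$. Popularities are bounded below, $d\to\infty$, and $m\ge d^6$. We optimize over all placements, online matching policies and adaptive replication schemes, counting both lost requests and new copies. If $\Db$ is the storage available per content, the optimal cost per request is $\exp(-(1-\rho+o(1))\Db\ln\Db)$ for every service law. For exponential service we compute its logarithm up to $O(d^{2/3}\ln^2d)$. If popularities are also bounded above, we obtain the optimal replication: it is uniform up to a term of order $\Db/\ln\Db$, proportional to the logarithm of popularity. Allowing requests to be moved multiplies the leading exponent by exactly $1/(1-\rho)$.
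\end{abstract}

\section{Introduction}

A content delivery network (CDN) can relieve its data center by serving requests from cheap devices near the users. Such a device stores few contents and uploads to few users at a time. The second limit separates the problem from ordinary caching, since a replica is of no use while its server is busy.

Leconte, Lelarge and Massouli\'e \cite{LLM14} model this edge-assisted CDN as a loss network. They place replicas at random and send each request to a uniformly chosen idle replica. At load $\rho$, with $\Db$ replicas per content on average, their mean-field heuristic predicts that the best replication is nearly uniform and loses a fraction $\rho^{(1+o(1))\Db}$ of the requests. They then design adaptive schemes that aim at this replication.

In this paper, we address the question behind that work. How small can the traffic to the data center be if placement, matching and adaptation are all chosen optimally, and which replication achieves it? We keep the regime of \cite{LLM14}: a fixed load below one, a catalog proportional to the number of servers, and a storage that is large but much smaller than the system. We assume that popularities are bounded below, and we allow central coordination.

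Our contributions are threefold. First, for exponential service times we reduce the whole control problem to an explicit allocation problem with two variables per content. The optimal cost per request is
\[
\Big(\frac{e\lambda_g}{\Db}\Big)^{(1-\rho)\Db}\rho^{\rho\Db}\,e^{o(\Db)},
\]
where $\lambda_g$ is the geometric mean of the popularities. This is superexponentially small, whereas uniform matching loses at least $e^{-O(\Db)}$ on every static placement. Second, for exponential service and bounded popularities, we identify the replication that every nearly optimal static scheme must use. Third, we show that the leading exponent $(1-\rho)\Db\ln\Db$ holds for every service law, and that it becomes $\Db\ln\Db$ if ongoing requests may be moved.

The lower bounds rest on a simple fact: no policy can absorb a burst of requests that exceeds the idle replicas of a content. The main work is a scheme in which such bursts are essentially the only cause of loss, although each server is shared by up to $d$ contents.

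Section~\ref{sec:related} reviews related work, and Section~\ref{sec:model} gives the model and the theorems. Section~\ref{sec:lower} solves the allocation problem and proves the lower bound on the cost. Section~\ref{sec:scheme} constructs the scheme. Section~\ref{sec:other} treats other service laws and matching policies.

\section{Related Work}\label{sec:related}

The closest work is \cite{LLM14}, whose analysis is heuristic and concerns one matching policy on one family of graphs. Earlier, Tan and Massouli\'e \cite{TM} proved that proportional replication is asymptotically efficient when ongoing requests can be repacked. For randomly filled caches, \cite{LLM12} studies greedy matching and shows that maximum matching has an inefficiency exponentially small in the storage. Below full load, our scheme has a superexponentially small inefficiency and does not repack.

Other scalings have also been studied. Mukhopadhyay, Hegde and Lelarge \cite{MHL} prove fluid-level optimality of random matching for a fixed catalog. Moharir et al.\ \cite{MGSS} analyse adaptive placement with constant storage and unknown Zipf demand. Reddy et al.\ \cite{RMK} consider requests arriving in batches. For queues with compatibility constraints, \cite{TX,RM} give sparse graphs that approach the performance of full flexibility, and \cite{TX} combines clusters of servers with expanders, as we do. These works do not determine the optimal decay of the loss rate with storage.

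Our scheme uses two classical ideas. Holding capacity back for selected traffic is trunk reservation \cite{Kelly}. Keeping an expander usable under arrivals and departures, by protecting the vertices that have lost too many neighbors, comes from the theory of nonblocking networks \cite{FFP,ALM}; see \cite{BZ} for dynamic matchings in lossless expanders. Lemma~\ref{lem:pools} is an argument of this kind. What we add is a way to combine it with independent Erlang systems so that each content meets its own lower bound.

\section{Model and Main Results}\label{sec:model}

\subsection{Edge-Assisted CDN Model}

There are $m$ servers and $n=\beta m$ contents. A server stores at most $d$ contents and serves at most one request at a time. We write $\Db=md/n$ and $L=\ln\Db$. Requests for content $c$ form a Poisson process of rate $\lambda_c$, independently over contents, and $\sum_c\lambda_c=\rho m$. Their durations are i.i.d., positive, of mean $1$, and are revealed only when they end. For a duration $S$, put $F(t)=\int_0^t\PP(S>v)\,dv$.

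An arriving request is either given to an idle server storing its content, where it stays until it ends, or \emph{lost} to the data center. In both cases we call it \emph{running} until it ends. The system starts with no requests.

A \emph{scheme} makes these decisions from the past, possibly at random. At any moment it may also erase a replica that is not being served, or instantly copy a content onto a server. It is \emph{static} if it never changes its initial placement. A copy is a download from the data center, so we define the \emph{inefficiency} of a scheme as
\[
\eps=\limsup_{T\to\infty}\frac{\EE[\text{losses and copies in }[0,T]]}{\rho mT}.
\]
Let $\eps^*$ be the infimum of $\eps$ over all schemes.

\emph{Standing assumptions.} The numbers $\beta>0$, $\rho\in(0,1)$ and $\lambda_->0$ and the service law are fixed, and
\[
\lambda_c\ge\lambda_-\ \text{ for all }c,\qquad d\to\infty,\qquad m\ge d^6 .
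\]
All estimates are uniform in $m$ and in the popularities. These assumptions cover the class model of \cite{LLM14} and Zipf laws of exponent less than $1$. We write $\lambda_g=(\prod_c\lambda_c)^{1/n}$ and
\[
\chi(r)=\frac{r\ln(1/r)}{1-r}.
\]

\subsection{Main Results}

Suppose that content $c$ has $U$ replicas on busy servers and $K$ on idle ones. For real $U,K\ge0$, define
\[
g_c(x)=\ln\Big(1+\frac x{\lambda_c}\Big),\qquad I_c(U,K)=\int_U^{U+K}g_c(x)\,dx .
\]
With exponential service, a burst exhausts these replicas with probability about $e^{-I_c(U,K)}$. Our allocation problem is
\begin{equation}\label{eq:program}
\begin{gathered}
E^*=\max\ \min_c I_c(U_c,K_c)\quad\text{subject to}\\
\sum_cK_c\le(1-\rho)md,\qquad\sum_c(U_c+K_c)\le md .
\end{gathered}
\end{equation}

\begin{theorem}[Optimal loss rate]\label{th:main}
For exponential service times,
\[
E^*-O(d^{2/3}\ln^2d)\le\ln\frac1{\eps^*}\le E^*+O(\ln d).
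\]
The left inequality holds for every service law and is achieved by a static scheme. Moreover,
\begin{equation}\label{eq:expansion}
E^*=(1-\rho)\Db\ln\frac{\Db}{e\lambda_g}+\rho\Db\ln\frac1\rho+o(\Db).
\end{equation}
\end{theorem}

\begin{theorem}[Optimal replication]\label{th:rep}
Assume exponential service times and $\lambda_c\le\lambda_+$ for a fixed $\lambda_+$. Consider any static scheme with $\eps\le e^{d^{3/4}}\eps^*$; such schemes exist by Theorem~\ref{th:main}. For all but $o(n)$ contents, its number of replicas is
\begin{equation}\label{eq:rep}
D_c=\Db+\big(1+\chi(\rho)\big)\frac{\Db}{\ln\Db}\ln\frac{\lambda_c}{\lambda_g}+O\Big(\frac{\Db}{\ln^2\Db}\Big).
\end{equation}
\end{theorem}

For uniform matching on a random graph, \cite{LLM14} predicts a correction of order $\ln\Db$ that is linear in $\lambda_c$. Under optimal matching, the correction is thus much larger, and it is logarithmic in $\lambda_c$.

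\begin{theorem}[Service laws and matching policies]\label{th:other}
\leavevmode

(a) For every service law,
\[
-O(\Db)\le\ln\frac1{\eps^*}-(1-\rho)\Db L\le(1-\rho)\Db\ln L+O(\Db).
\]
Up to $O(\Db)$, exponential durations attain the left bound and constant durations attain the right bound.

(b) If ongoing requests may be moved freely between servers storing their content, the optimal inefficiency is $\exp(-(1+o(1))\Db L)$ for every service law.

(c) With exponential service times, a static scheme that always picks an idle replica uniformly at random has $\eps\ge e^{-O(\Db)}$.
\end{theorem}

\section{A Lower Bound from the Loss Rate of Each Content}\label{sec:lower}

In this section, we solve \eqref{eq:program} and show that no scheme beats its value. We write $D_c=U_c+K_c$. The function $I_c$ is increasing in both variables. Since $g_c$ is concave and $g_c(0)=0$,
\begin{gather}
I_c(aU,aK)\ge\min(a,a^2)\,I_c(U,K)\quad(a>0),\label{eq:scale}\\
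\tfrac12Kg_c(U+K)\le I_c(U,K)\le Kg_c(U+K).\label{eq:rough}
\end{gather}
Since $g_c\ge\ln2$ beyond $\lambda_c$, we also have, for $E\ge0$,
\begin{equation}\label{eq:repair}
I_c(U,\lambda_c+2E)\ge E .
\end{equation}

\subsection{Solving the Allocation Problem}

In this subsection, the only properties of the popularities that we use are $\lambda_c\ge\lambda_-$ and $\sum_c\lambda_c\le m$.

\begin{lemma}\label{lem:opt}
We have $E^*=\Theta(dL)$. An optimal solution of \eqref{eq:program} uses both budgets fully and has $I_c=E^*$ for all $c$. There is $\mu=\Theta(1/L)$ such that
\begin{equation}\label{eq:kkt}
r_c:=\frac{\lambda_c+U_c}{\lambda_c+D_c}=e^{-\mu g_c(D_c)}\quad\text{for all }c.
\end{equation}
Finally, $U_c,K_c=\Theta(d)$ whenever $\lambda_c\le\sqrt d$.
\end{lemma}

\begin{proof}
An optimum exists by compactness. Some content has $D_c\le\Db$, so $E^*=O(dL)$. For the converse take all $U_c=0$. Put $K_c=(1-\rho)\Db/2$ if $\lambda_c\le\sqrt d$, and $K_c=\lambda_c+2dL$ for the at most $m/\sqrt d$ other contents. This is feasible and has value $\Omega(dL)$.

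Consider an optimum. If some $I_c>E^*$, sharing a little of $K_c$ among the other contents raises the minimum. If the second budget is slack, we can increase every $U_c$. If only the first is slack, some $U_c$ is positive, and moving part of it to $K_c$ gives $I_c>E^*$. Hence no constraint is slack.

Let $\kappa_c(D)$ be the $K$ that solves $I_c(D-K,K)=E^*$, on the half-line of $D$ where it exists. With $U=D-\kappa_c(D)$, differentiation gives $U'=g_c(D)/g_c(U)\ge1$. Thus $\kappa_c'=1-g_c(D)/g_c(U)$ and
\begin{equation}\label{eq:convex}
\kappa_c''=\frac{g_c'(U)U'^2-g_c'(D)}{g_c(U)}\ge\frac{\kappa_c(D)}{(\lambda_c+D)^2g_c(D)} .
\end{equation}
As no optimum has slack, $(D_c)$ minimizes $\sum_c\kappa_c(D_c)$ subject to $\sum_cD_c=md$. Some $U_c$ is positive and $\kappa_c'\to-\infty$ as $U\to0$, so all $U_c$ are positive and all $\kappa_c'(D_c)$ are equal. Therefore $g_c(U_c)=(1-\mu)g_c(D_c)$ for a common $\mu\in(0,1)$, which is \eqref{eq:kkt}.

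By Markov's inequality, some content has $D_c\le3\Db$ and $\lambda_c\le3/\beta$. For it, \eqref{eq:rough} gives $K_c=\Omega(d)$, so $1-r_c=\Omega(1)$ and $\mu=\Omega(1/L)$. A content with $g_c(D_c)\le L/2$ has $D_c\le\lambda_c\Db^{1/2}$. Hence
\[
\rho md=\sum_cU_c\le m\Db^{1/2}+e^{-\mu L/2}m(d+1),
\]
and $\mu=O(1/L)$.

Now let $\lambda_c\le\sqrt d$. From $E^*\le D_cg_c(D_c)$ we get $D_c=\Omega(d)$, so $g_c(D_c)\ge L/3$. Then $1-r_c=\Omega(1)$, and $K_c=O(d)$ by \eqref{eq:rough}. Since $K_c=(1-r_c)(\lambda_c+D_c)$, both $K_c$ and $D_c$ are $\Theta(d)$. It follows that $r_c=\Omega(1)$ and $U_c=\Theta(d)$.
\end{proof}

\begin{lemma}\label{lem:expand}
Equation \eqref{eq:expansion} holds. If the popularities are bounded above, an optimal solution satisfies \eqref{eq:rep} for every $c$.
\end{lemma}

\begin{proof}
Suppose first that they are bounded. Then $g_c(D_c)=L+O(1)$, so $r_c=e^{-\mu L}(1+O(1/L))$. Summing $\lambda_c+U_c=r_c(\lambda_c+D_c)$ over $c$ shows that $e^{-\mu L}=\rho+O(1/L)$. Direct integration gives
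\begin{equation}\label{eq:exact}
E^*=K_c\big(g_c(D_c)-1+\chi(r_c)\big).
\end{equation}
So the $K_c$ are equal up to a factor $1+O(1/L)$, and so are the $D_c$. With $x_c=\ln(\lambda_c/\lambda_g)/L$, this yields
\[
g_c(D_c)=\ln(\Db/\lambda_g)-Lx_c+O(1/L).
\]
Put $Q=\ln(\Db/\lambda_g)-1+\chi(\rho)$ and $r=(\Db/\lambda_g)^{-\mu}=\rho+O(1/L)$. Substituting into \eqref{eq:exact} and \eqref{eq:kkt}, we find
\begin{align*}
K_c&=(E^*/Q)\big(1+x_c+O(L^{-2})\big),\\
1-r_c&=(1-r)\big(1-\chi(\rho)x_c+O(L^{-2})\big).
\end{align*}
The $x_c$ sum to zero. Averaging the first line gives $E^*=(1-\rho)\Db Q+O(d/L)$, which implies \eqref{eq:expansion}. Dividing the first line by the second shows that $D_c$ is proportional to $1+(1+\chi(\rho))x_c+O(L^{-2})$. Its average is $\Db$, which proves \eqref{eq:rep}.

In general, truncate the popularities at a large constant $A$, and let $E_A\ge E^*$ be the new value. Truncation changes $\ln\lambda_g$ by $O(1/A)$. Take an optimum of the truncated problem and restore the popularities.

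If $A<\lambda_c\le\sqrt d$, then $I_c$ drops by at most $K_c\ln(\lambda_c/A)\le\Db\lambda_c/A$. Adding $3\Db\lambda_c/(AL)$ to $K_c$ makes up for this. If $\lambda_c>\sqrt d$, we use \eqref{eq:repair}. For large $d$ the budgets are then exceeded by a factor $1+O(1/(AL))$, with a constant independent of $A$. By \eqref{eq:scale}, $E^*\ge E_A-O(d/A)$. Let $d\to\infty$ and then $A\to\infty$.
\end{proof}

\subsection{Bursts That No Scheme Can Absorb}

\begin{lemma}\label{lem:burst}
Assume exponential service times, and let a scheme have $\eps\le e^{-E}$ with $d\le E\le d^2$. Then there are $(U_c,K_c)$ that meet the budgets of \eqref{eq:program} up to $O(m)$ and have $I_c\ge E-9\ln d$ for all $c$. For all but $2m/d^2$ contents, $U_c+K_c$ is the number of replicas of $c$ in one placement used by the scheme.
\end{lemma}

\begin{proof}
At time $t$, let $c$ have $U$ busy and $K$ idle replicas, with $D=U+K\le d^3$. Watch the $U$ requests on those servers and all new requests for $c$. The probability that $K+1$ requests for $c$ arrive before any watched request ends is
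\[
\prod_{j=U}^{D}\frac{\lambda_c}{\lambda_c+j}\ge e^{-I_c(U,K)-g_c(D)} .
\]
On this event the scheme loses a request for $c$ or copies $c$. Conditionally on the event, its duration has mean $\sum_{j=U}^D(\lambda_c+j)^{-1}\le d/2$. Thus the expected cost during $(t,t+d]$ is at least $d^{-4}\EE\,\Phi(t)$, where
\[
\Phi(t)=\sum_{c:\,D_c(t)\le d^3}e^{-I_c(U_c(t),K_c(t))}.
\]
Taking $t$ uniform in $[0,T]$ with $T$ large gives $\EE\,\Phi\le d^5me^{-E}$.

The duration of a request is independent of whether it is lost. So the time average of the expected number of idle servers is at most $(1-\rho+\frac1{2d})m$. By Markov's inequality, this number is at most $(1-\rho+\frac1d)m$ with probability at least $\frac1{4d}$. Hence some state has
\[
\sum_cK_c\le(1-\rho)md+m\quad\text{and}\quad\Phi\le4d^6me^{-E}.
\]
In this state at most $m/d^2$ contents have $D_c>d^3$, and at most $m/d^2$ others have $I_c<E-9\ln d$. Add $\lambda_c+2E$ to $K_c$ for each of them. This adds at most $5m$ in total, and \eqref{eq:repair} completes the proof.
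\end{proof}

Rescaling these numbers by $1-O(1/d)$ makes them feasible. By \eqref{eq:scale}, $E^*\ge(1-O(1/d))(E-9\ln d)$, so $E\le E^*+O(\ln d)$. Taking $E=\min(\ln(1/\eps),d^2)$ proves the right inequality of Theorem~\ref{th:main}; the case $\ln(1/\eps)<d$ is trivial.

\subsection{The Optimal Replication}

We prove Theorem~\ref{th:rep} using the left inequality of Theorem~\ref{th:main}, which is proved independently in Section~\ref{sec:scheme}. By that inequality, the scheme has $\eps\le\exp(-E^*+2d^{3/4})$. Multiply the numbers from Lemma~\ref{lem:burst} by $1+O(d^{-1/4})$ so that all $I_c\ge E^*$, and call the resulting totals $\widetilde D_c$.

Let $(D_c^*)$ be optimal for \eqref{eq:program}. Both budgets are tight there, and $\kappa_c'(D_c^*)=-\mu/(1-\mu)$ for all $c$. Therefore
\[
\sum_c\big[\kappa_c(\widetilde D_c)-\kappa_c(D_c^*)-\kappa_c'(D_c^*)(\widetilde D_c-D_c^*)\big]=O(md^{3/4}).
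\]
By \eqref{eq:rough} and \eqref{eq:convex}, $\kappa_c$ is convex and $\kappa_c''=\Omega(1/(dL))$ up to $D_c^*+d$. Each term of the sum is thus at least a constant times
\[
\min(|\widetilde D_c-D_c^*|,d)^2/(dL).
\]
So only $O(mLd^{-1/20})=o(n)$ contents have $|\widetilde D_c-D_c^*|>d^{9/10}$. Lemma~\ref{lem:expand} concludes the proof.\hfill$\square$

\section{Designing an Optimal Scheme}\label{sec:scheme}

The lower bound lets each content keep all its idle replicas for itself, as well as every replica that is freed during a burst. We now come close to this ideal. About $\rho m$ servers carry the ordinary traffic, and the others wait in reserve. A content that overflows receives exclusive use of almost all its replicas.

\subsection{Working Clusters and Reserve Clusters}

Start from an optimum of \eqref{eq:program}. Split each content with $\lambda_c>\sqrt d$ into $\lceil\lambda_c/\sqrt d\rceil$ contents, by assigning its requests uniformly at random. Give these $O(m/\sqrt d)$ new contents $U_c=K_c=Cd$, with $C$ large enough that $I_c\ge E^*$. We now have $O(m)$ contents, of total popularity $\rho m$, with
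\begin{equation}\label{eq:input}
\begin{gathered}
\lambda_-\le\lambda_c\le\sqrt d,\qquad U_c,K_c=\Theta(d),\\
\textstyle\sum_cU_c\le\rho md+O(m\sqrt d),\\
\textstyle\sum_cK_c\le(1-\rho)md+O(m\sqrt d).
\end{gathered}
\end{equation}
The placement uses only \eqref{eq:input} and a parameter $\eta$ between $d^{-1/3}\ln d$ and $3/\ln d$. For Theorem~\ref{th:main} we take $\eta=d^{-1/3}\ln d$.

Form $\lfloor m/B\rfloor$ \emph{clusters} of $B=\lceil d^{2/3}\rceil$ servers. Call $M_1=\lceil(1+3\eta)\rho m/B\rceil$ of them \emph{working} clusters and the other $M_2$ \emph{reserve} clusters. Content $c$ receives
\[
u_c=\lfloor(1-C'\eta)U_c/B\rfloor,\qquad k_c=\lfloor(1-C'\eta)K_c/B\rfloor
\]
working and reserve \emph{ports}, respectively. The constant $C'$ is chosen so that $\sum u_c\le dM_1$ and $\sum k_c\le dM_2$. Each port will lead to a cluster of its type, all of whose servers store $c$. A working port of $c$ has \emph{weight} $\nu_c=\lambda_c/(u_c-10)$.

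Put $\ell_c=u_c+k_c=\Theta(d^{1/3})$ and $w=\lfloor m/d^3\rfloor$. For a set $X$ of contents, let $N(X)$ be the set of clusters reached by their ports.

\begin{lemma}\label{lem:graph}
The ports can be attached so that each cluster has at most $d$ ports, each working cluster has total weight at most $(1-\eta)B$, and
\begin{equation}\label{eq:expander}
|N(X)|\ge\sum_{c\in X}(\ell_c-2)\quad\text{whenever }|X|\le w .
\end{equation}
\end{lemma}

\begin{proof}
Sort the working ports by decreasing weight and cut the list into groups of $M_1$, the last one possibly shorter. Attach each group by an independent uniform injection into the working clusters. Attach the reserve ports likewise, in groups of $M_2$. No cluster gets more than $d$ ports.

A port weighs at most the average of the preceding group. So a working cluster has weight at most
\[
\max_c\nu_c+\frac{\sum_cu_c\nu_c}{M_1}\le O(d^{1/6})+\frac{1+O(d^{-1/3})}{1+3\eta}B,
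\]
which is at most $(1-\eta)B$.

Let $\ell=\max_c\ell_c$ and $M=\min(M_1,M_2)=\Theta(m/B)$. Reveal the ports of a set of $x\le w$ contents one by one. Each reaches an already visited cluster with conditional probability at most $2x\ell/M$. The expected number of such sets with at least $2x$ repetitions is at most
\[
\Big(\frac{O(m)}x\Big)^x\binom{x\ell}{2x}\Big(\frac{2x\ell}M\Big)^{2x}\le\Big(\frac{O(d^{8/3})\,x}m\Big)^x .
\]
The sum over $1\le x\le w$ is $o(1)$.
\end{proof}

Call $c$ \emph{crowded} by a set $W$ of contents if at least $9$ of its ports lead to $N(W\setminus\{c\})$. A \emph{pool} for $c$ is a set of $\ell_c-10$ clusters in $N(\{c\})$. Put
\[
U_c'=Bu_c,\qquad K_c'=B(k_c-10).
\]
A pool has $U_c'+K_c'$ servers. It contains at least $u_c-10$ working clusters and at least $K_c'$ reserve servers. Note that $U_c'/U_c$ and $K_c'/K_c$ are $1-O(\eta)$.

\begin{lemma}\label{lem:pools}
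Suppose that $W$ crowds no content outside $W$. Let $X_0$ be disjoint from $W$, with $|W\cup X_0|\le w$, and suppose that $W\cup X_0$ crowds all but at most $w/3$ of its members. Starting from $X=X_0$, repeatedly add to $X$ a content outside $W\cup X$ that is crowded by $W\cup X$. This process stops with $|W\cup X|\le3w/5$, and the members of $X$ can then be given disjoint pools outside $N(W)$.
\end{lemma}

\begin{proof}
Let $V=W\cup X$ at some stage with $|V|\le w$. By \eqref{eq:expander}, at most $4|V|$ ports of $V$ share their cluster with another port of $V$. At most $w/3$ members of $V$ are not crowded. So $9(|V|-w/3)\le4|V|$, that is, $|V|\le3w/5$. As $V$ grows by one content at a time, this bound holds throughout.

Each member of $X$ has at most $8$ ports in $N(W)$. Thus every $X'\subseteq X$ satisfies
\[
|N(X')\setminus N(W)|\ge\sum_{c\in X'}(\ell_c-10),
\]
and Hall's theorem gives the pools.
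\end{proof}

\subsection{The Matching Policy}

The policy maintains a set $W$ of \emph{holders}, initially empty, which have disjoint pools. The clusters in $N(W)$ are \emph{locked}. No content outside $W$ will be crowded by $W$. Each content can therefore keep exactly $u_c-10$ \emph{open} working ports, leading to its pool if it is a holder and to unlocked clusters otherwise.

Each request picks an open port of its content uniformly at random. Every other working port of $c$ generates dummy requests at rate $\nu_c$, with independent durations drawn from the service law. Dummies occupy no server.

Each working cluster keeps a \emph{ledger}, which is a simulated Erlang loss system with $B$ places. All real and dummy requests at its ports are offered to the ledger. An accepted one is recorded until it ends, wherever it is actually served. The ledgers start independently in their stationary law, filled with dummies.

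Real requests are handled as follows.
\begin{enumerate}
\item If the ledger accepts the request and the cluster has an idle server, the request is served there and called \emph{regular}. Otherwise it is \emph{irregular}. A content is \emph{alarmed} while one of its irregular requests occupies a server.
\item Suppose that an irregular request is for some $c\notin W$. If at least $w/4$ contents are alarmed, it is lost. Otherwise we apply Lemma~\ref{lem:pools} with $X_0=\{c\}$, make the members of $X$ holders, and go to rule 3.
\item An irregular request of a holder is served in its pool, on a reserve server if possible. It is lost if the pool is full.
\item After each event, as long as some holder is neither alarmed nor crowded by $W$, we remove one such holder.
\end{enumerate}

Between events, every holder is alarmed or crowded, no other content is crowded, and $|W|\le3w/5$. So Lemma~\ref{lem:pools} applies in rule 2. Each event requires polynomial time.

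A holder keeps the same pool until it is removed, and no request for another content enters that pool meanwhile. An irregular request that occupies a server always lies in the pool of its content. Hence unlocked reserve clusters are empty, and unlocked working clusters serve only requests recorded in their ledgers.

\subsection{The Loss Rate of the Policy}

Thanks to the dummies, each working port of $c$ has intensity $\nu_c$ whatever the past. This stays true if the durations of past arrivals are included in the past. By Watanabe's characterization \cite{Bremaud}, the ports carry independent Poisson processes with i.i.d.\ durations. The ledgers are therefore independent stationary Erlang systems.

We use the classical description of such a system \cite{Takacs}: its number of entries has a Poisson law truncated at $B$, and given this number, the residual durations are i.i.d.\ with distribution function $F$.

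A request for $c$ is lost only if at least $w/4$ contents are alarmed, or if $c$ is a holder with a full pool. Since arrivals are Poisson, it suffices to bound the probabilities of these events at a fixed time $t$.

\begin{lemma}\label{lem:alarms}
At any time $t$, the probability that at least $w/4$ contents are alarmed is at most $2e^{-d^2/8}$.
\end{lemma}

\begin{proof}
Let $Y_1$ count the working clusters whose ledger has refused an arrival that is still running. A ledger has load at most $(1-\eta)B$, so its blocking probability is at most $2e^{-\eta^2B/2}$. Thus $Y_1$ is a sum of independent indicators, each of mean at most $2Be^{-(\ln d)^2/2}$.

Call a request for $c$ \emph{deep} if it finds at least $K_c'$ running requests for $c$. Let $Y_2$ count the contents $c$ that have a running request which arrived while a deep request for $c$ was running. These events depend on disjoint request processes, so they are independent. The number of running requests for $c$ is Poisson with mean at most $\lambda_c$. So the expected number of running deep requests is at most $\lambda_c^{K_c'+1}/K_c'!$, and each event has probability at most $\lambda_c^{K_c'+2}/K_c'!$.

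A request accepted by the ledger can be irregular only if its cluster already serves an irregular request. That earlier request is for the same content, and it is deep because it found the reserve servers of the pool full. Hence at most $dY_1+Y_2$ contents are alarmed.

Both $Y_i$ have mean at most $m/d^5$. With $y=w/(8d)\ge d^2/8$, Chernoff's bound gives $\PP(Y_i\ge y)\le(e\,\EE Y_i/y)^y\le e^{-y}$.
\end{proof}

\begin{lemma}\label{lem:full}
At any time $t$, the probability $p_c$ that $c$ is a holder with a full pool is at most $\exp(-I_c(U_c',K_c')+O(\sqrt d))$.
\end{lemma}

\begin{proof}
Write $\lambda,U,K$ for $\lambda_c,U_c',K_c'$. For $s<t$, let $A_s$ count the requests for $c$ that arrive in $(s,t)$ and are running at $t$. Let $U-J_s$ count the entries in the ledgers of the working clusters of $c$ that were present just before $s$ and remain at $t$. These ledgers have at most $U$ places, so $J_s\ge0$.

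Suppose that the pool is full. It serves recorded requests that arrived before it was assigned, of which there are at most $U$, and requests for $c$ that have arrived since. Let $s$ be the first arrival time, at or after the assignment, of a request for $c$ that is still running. Then $(U-J_s)+1+A_s\ge U+K$, that is,
\[
A_s\ge K-1+J_s .
\]
We bound $p_c$ by the expected number of running requests for $c$ whose arrival time satisfies this inequality. Put $x=F(t-s)$. Requests for $c$ that are still running at $t$ arrive with intensity $\lambda\,dx$. The variable $J_s$ is determined by the past before $s$, durations included, and $A_s$ is an independent Poisson variable of mean $\lambda x$. Moreover,
\[
\PP(A_s\ge K-1+j)\le\frac{(\lambda x)^{K-1+j}}{(K-1+j)!}\le\frac{(\lambda x)^{K-1}}{(K-1)!}\Big(\frac\lambda K\Big)^j .
\]
The compensation formula therefore gives
\begin{equation}\label{eq:master}
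p_c\le\frac{\lambda^K}{(K-1)!}\int_0^{F(t)}x^{K-1}\,\EE\big[(\lambda/K)^{J_s}\big]\,dx .
\end{equation}
By the stationary law of the ledgers, $J_s$ stochastically dominates a binomial variable with parameters $U$ and $x$. So the expectation is at most $(1-ax)^U$, where $a=1-\lambda/K$. Extending the integral to $[0,1/a]$ gives a beta integral, and
\[
p_c\le a^{-K}\frac{\lambda^KU!}{(U+K)!}=a^{-K}\prod_{j=U+1}^{U+K}\frac\lambda j .
\]
To conclude, use $a^{-K}=e^{O(\lambda)}$, $\ln(j/\lambda)\ge g_c(j)-\lambda/j$, $K=O(U)$ and $\lambda\le\sqrt d$.
\end{proof}

By \eqref{eq:scale}, $I_c(U_c',K_c')\ge(1-O(\eta))E^*$. The two lemmas thus show that, for every content and at every time, a request is lost with probability at most
\begin{equation}\label{eq:final}
\exp\big(-E^*+O(d^{2/3}\ln^2d)\big).
\end{equation}
This completes the proof of Theorem~\ref{th:main}.\hfill$\square$

\subsection{Unknown Popularities}

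An adaptive scheme that knows $\rho$, $\lambda_-$ and the service law, but not the popularities, also achieves the inefficiency \eqref{eq:final}. Fix the system, and start epoch $j$ at time $j^{3/2}$. Let $\widehat\lambda$ be the popularity vector satisfying our assumptions that is closest to the empirical rates so far. Refuse requests until all servers are idle, then install and run the scheme designed for $\widehat\lambda$.

The epoch has length $\Theta(j^{1/2})$ and $\EE\|\widehat\lambda-\lambda\|=O(j^{-3/4})$. With probability tending to $1$, its requests can therefore be coupled with requests of rates $\widehat\lambda$. A failed coupling contributes $o(j^{1/2})$ expected losses, by the Cauchy--Schwarz inequality. The initial waits are tight random variables, and each installation takes at most $md$ copies, so these costs are also $o(j^{1/2})$. The claim follows because $E^*$ is continuous in the popularities. We make no claim about the speed of this adaptation.

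\section{Other Service Laws and Matching Policies}\label{sec:other}

We now prove Theorem~\ref{th:other}. The left bound in (a), and its sharpness for exponential durations, follow from Theorem~\ref{th:main}.

\subsection{A Lower Bound for Every Service Law}\label{sec:general}

Let $x=1/L$ and choose $\tau$ with $F(\tau)=x$. For large $d$ we have $\tau\le1$. Consider a scheme, which we may assume has $\eps\le x/2$. Let $K_c(t)$ count the replicas of $c$ at time $t$ whose server is idle or ends its current request by $t+\tau$. In time average, the expected number of servers whose current request lasts beyond $t+\tau$ is at least $\rho m(1-x-\eps)$.

Take $c$ uniform, and $t$ uniform in a long interval. Then $\EE K_c(t)\le k-1$, where $k=\lceil(1-\rho+2x)\Db\rceil+1$. So $K_c(t)<k$ with probability at least $1/k$.

Condition on $c$ and on the past, durations included. With probability at least $e^{-\lambda_-x}(\lambda_-x)^k/k!$, at least $k$ requests for $c$ arrive in $(t,t+\tau]$ and are still running at its end. If $K_c(t)<k$, this forces a loss or a copy of $c$ in that window. Hence
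\[
\ln(1/\eps)\le k\ln(k/x)+O(d)=(1-\rho)\Db(L+\ln L)+O(d).
\]

\subsection{Constant Durations}

When all durations equal $1$, the policy can spread out the ends of service. Let $q=\lceil\ln d\rceil$ and $\eta=3/q$, and cut time into slots of length $1/q$. We change only the ledgers. Each starts empty and accepts the first $\lfloor B/(q+1)\rfloor$ arrivals of every slot.

A ledger then never has more than $B$ entries. It refuses an arrival with probability $e^{-\Omega(B/q^3)}$, so Lemma~\ref{lem:alarms} and inequality \eqref{eq:master} still hold.

In the notation of Lemma~\ref{lem:full}, the entries counted by $U-J_s$ arrived in an interval of length $1-x$. Thus $J_s\ge U(x-2/q)$ deterministically. With $b=U\ln(K/\lambda)=\Theta(dL)$, inequality \eqref{eq:master} gives
\[
p_c\le\frac{e^{2b/q}\lambda^K}{(K-1)!}\int_0^\infty x^{K-1}e^{-bx}\,dx=e^{O(d)}(\lambda/b)^K .
\]
Since $I_c(U,K)=K\ln(d/\lambda)+O(d)$, we obtain
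\[
\ln(1/p_c)\ge I_c(U,K)+K\ln L-O(d).
\]
Here $I_c(U,K)\ge(1-O(\eta))E^*=(1-\rho)\Db L-O(d)$. By \eqref{eq:rough}, this also implies $K\ge(1-\rho)\Db-O(d/L)$. Hence the right bound in (a) is attained.

\subsection{The Value of Repacking}

If requests can be moved, the argument of Section~\ref{sec:general} applies with $K_c(t)$ counting all replicas of $c$ and with $k=\lceil\Db\rceil+1$. It gives $\ln(1/\eps)\le(1+o(1))\Db L$.

For the converse, split the popular contents as before. Put $D_c=3\Db$ for the at most $m/L$ contents with $\lambda_c>L$, and $D_c=(1-C/L)\Db$ for the others. For a large constant $C$, the numbers $U_c=\rho D_c$ and $K_c=(1-\rho)D_c$ satisfy \eqref{eq:input}. Use the placement of Lemma~\ref{lem:graph} with $\eta=1/\ln d$. Accept a request for $c$ if fewer than $D_c'=U_c'+K_c'$ requests for $c$ are being served and it can be matched together with all requests being served.

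The numbers $R_c$ of running requests are independent Poisson variables of mean at most $\lambda_c$. Call a working cluster \emph{overloaded} if the sum of $R_c/(u_c-10)$ over its ports exceeds $B-1$. By \eqref{eq:expander}, a content has at most three ports on one cluster, so each $R_c$ has a coefficient of at most $1$. By Chernoff's bound, a cluster is overloaded with probability at most $p=e^{-\Omega(\eta^2B)}$.

We use the following consequence of \cite{GLSS}. Suppose that $M$ events of probability at most $p$ depend on independent variables, each variable affecting at most $\ell$ of them. Then, for $y\ge eMp$, at least $y$ of the events occur with probability at most $(eMp/y)^{y/\ell}$. Here $\ell=O(d^{1/3})$. So, except with probability $e^{-\Omega(d^{5/3})}$, fewer than $w/(4d)$ clusters are overloaded.

In that case apply Lemma~\ref{lem:pools} with $W=\emptyset$, letting $X_0$ be the set of contents with a port on an overloaded cluster. Each $c\in X$ gets $D_c'$ servers of its own. Every other content spreads its requests evenly over $u_c-10$ working ports outside $N(X)$. This fractional assignment is feasible even with one more request, provided that its content stays within its cap $D_c'$. By integrality of flows, a matching exists.

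A request for $c$ is therefore lost with probability at most
\[
\PP(R_c\ge D_c')+e^{-\Omega(d^{5/3})}\le e^{-(1-o(1))\Db L},
\]
where we used $\PP(R_c\ge D_c')\le(e\lambda_c/D_c')^{D_c'}$. This proves (b).

\subsection{Uniform Matching}

Under uniform matching, an idle server $s$ becomes busy at rate at least $\theta_s=\sum_{c\in s}\lambda_c/D_c$. So the busy servers dominate independent two-state chains with rates $\theta_s$ and $1$. In the long run, a request for $c$ is lost with probability at least
\[
\prod_{s\ni c}\frac{\theta_s}{1+\theta_s}\ge\exp\Big(-\sum_{s\ni c}\frac1{\theta_s}\Big).
\]
Let $C_0$ be the set of contents with $D_c\le2\Db$, so that $|C_0|\ge n/2$. A server storing $j$ of them has $\theta_s\ge j\lambda_-/(2\Db)$. Hence $\sum_{c\in C_0}\sum_{s\ni c}1/\theta_s\le2m\Db/\lambda_-$, and Jensen's inequality gives (c).\hfill$\square$

\section{Conclusion}

For large storage, a fixed load below one and popularities bounded below, we determined the optimal loss exponent of an edge-assisted CDN. For exponential service and bounded popularities, we also determined the replication that achieves it. To first order, each of the $(1-\rho)md$ memory slots on idle servers is worth a server dedicated to its content. Adaptive copying does not improve the exponent once copies are charged.

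The results are asymptotic, the scheme is centralized, and we have not tuned its constants for systems of moderate size. Our assumptions exclude Zipf exponents of $1$ or more. It remains open whether a policy that consults only the replicas of the requested content can reach the same exponent.

\end{document}
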